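\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bA}{\mathbf A}\newcommand{\bI}{\mathbf I}\newcommand{\bK}{\mathbf K}
\newcommand{\bP}{\mathbf P}\newcommand{\bQ}{\mathbf Q}\newcommand{\bR}{\mathbf R}
\newcommand{\bS}{\mathbf S}\newcommand{\bY}{\mathbf Y}\newcommand{\bN}{\mathbf N}
\newcommand{\bG}{\mathbf G}\newcommand{\bL}{\mathbf L}\newcommand{\bO}{\mathbf O}
\newcommand{\bJ}{\boldsymbol{\mathcal J}}
\newcommand{\La}{\boldsymbol\Lambda}\newcommand{\Lt}{\widetilde{\boldsymbol\Lambda}}
\newcommand{\De}{\boldsymbol\Delta}\newcommand{\Om}{\boldsymbol\Omega}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

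\title{Beyond the Solvable Interval: Stable Recovery and Self-Quenching Oscillations in a High-Dimensional GAN}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the solvable multi-feature GAN with matched second moments, the perfect-recovery point loses stability when the largest signal eigenvalue crosses an upper edge set by the learning rates and the noise. That point belongs to a continuum of equilibria that recover the true subspace exactly. We ask when the last of them becomes unstable. For diagonal generator moments, we compute the smallest spectral abscissa on the whole equilibrium manifold under two explicit spectral conditions, and we construct a minimizer in closed form. When no mode is too weak, stable recovery is possible exactly when the \emph{mean} eigenvalue lies below the edge. For correlated generator moments with a connected correlation graph and three distinct eigenvalues, the edge disappears: once the ratio of learning rates is small enough, one recovering equilibrium is stable at every signal scale and every noise level, including zero. Finally, we prove for the nonlinear macroscopic ODE that training stabilizes itself just above the edge. The oscillation of the strongest mode tilts the other generator columns toward that mode, and the tilt extinguishes the oscillation.
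\end{abstract}

\section{Introduction}

Adversarial training can oscillate instead of converging. The solvable GAN of \citet{solvable} and its multi-feature extension \citep{multi} make this precise: in high dimension, the overlaps among the true, generator, and discriminator subspaces follow a closed ODE. \citet{source} extended the model to correlated and mismatched second moments and computed the transverse Jacobian along its manifold of equilibria. With matched moments, they obtain the solvable interval
\begin{equation}\label{eq:interval}
\tau\nu<\lambda_i<\lambda_+:=\frac{2\tau^2\nu}{\widetilde\tau}.
\end{equation}
Here $\lambda_i$ is a signal eigenvalue, $\tau$ and $\widetilde\tau$ are the discriminator and generator learning rates, and $\nu$ measures the noise. A single eigenvalue above $\lambda_+$ destabilizes perfect recovery.

The upper edge in \eqref{eq:interval} is computed at the point where the generator $\mathbf V$ equals the true basis $\mathbf U$. The algorithm, however, only normalizes the columns of $\mathbf V$, and performance is measured by their span. Every unit-length basis of the true subspace is therefore an equilibrium with perfect overlap. We ask whether $\lambda_+$ limits recovery of the subspace, or only recovery in one particular basis.

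It limits only the basis. By tilting its columns, the generator can move damping from modes that have a surplus to modes that lack it. We establish three forms of this statement.

\begin{itemize}[nosep,leftmargin=*]
\item \textit{An exact edge for diagonal generator moments.} We find the most stable equilibrium explicitly (Theorem~\ref{thm:mean}). If no mode is too weak, the condition $\lambda_{\max}<\lambda_+$ is replaced by the necessary and sufficient condition $d^{-1}\sum_i\lambda_i<\lambda_+$. The admissible top eigenvalue grows by a factor of order $d$.
\item \textit{No edge for correlated generator moments.} For a generic matched moment with $d\ge3$ and small $\widetilde\tau/\tau$, some recovering equilibrium is stable even without noise (Theorem~\ref{thm:corr}). This is impossible for the diagonal moment with the same spectrum.
\item \textit{Self-quenching.} Just above $\lambda_+$, trajectories that start near $\mathbf V=\mathbf U$ in a generic direction converge to an equilibrium (Theorem~\ref{thm:quench}), although the strongest mode oscillates forever when it is decoupled from the others.
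\end{itemize}

\medskip\noindent\textbf{Notation.}
The spectral abscissa $\alpha(\bA)$ is the largest real part of an eigenvalue of $\bA$, and $\diag(\bA)$ is its diagonal part. For vectors, $a\prec b$ means that $a$ is majorized by $b$, that is, $a$ is a convex combination of permutations of $b$. For symmetric matrices, $\succ$ and $\succeq$ denote the Loewner order.

\section{Related Work}

\textbf{Solvable GANs.}
\citet{solvable} identified recovery, oscillation, and mode-collapse phases, and found that weak background noise causes oscillation. \citet{multi} observed numerically that off-diagonal initial overlaps can improve learning. The closest work is \citet{source}, whose ODE and Jacobian are our starting point. Their criterion tests a given equilibrium, and they evaluate it at diagonal overlaps and at $\mathbf V=\mathbf U$. We optimize it over the manifold and follow the nonlinear flow after $\mathbf V=\mathbf U$ has become unstable. We know of no earlier proof of stable recovery beyond \eqref{eq:interval} in the matched model.

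\medskip\noindent\textbf{Damping and prescribed column norms.}
The transverse system resembles a family of oscillators with indefinite damping \citep{fz,kp}. Optimal spectral abscissas of oscillator systems were studied by \citet{fl}, and \citet{cdi} showed that a negative trace suffices for stabilization by an added rotation. In our problem no term can be added, and the only freedom is the choice of unit columns. The use of the Schur--Horn theorem \citep{horn} to prescribe column norms is standard in frame design; see \citet{mrs}. We combine it with the matrix geometric mean of \citet{pw}.

\medskip\noindent\textbf{Oscillation near manifolds of equilibria.}
Hopf bifurcations in minimax dynamics were analyzed by \citet{grimmer}. Our setting is closer to Hopf bifurcation without parameters \citep{fla}, from which we borrow the idea of averaging and then using the oscillation amplitude to rescale time. The conclusion is similar in spirit to the self-stabilization of gradient descent \citep{damian}, although the mechanism differs.

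\section{Problem Setup}

\subsection{Macroscopic dynamics}

The true basis, generator, and discriminator are matrices $\mathbf U,\mathbf V,\mathbf W\in\mathbb R^{n\times d}$. The columns of $\mathbf U$ and of $\mathbf W$ are orthonormal, and those of $\mathbf V$ have unit length. Let $\La,\Lt\succ0$ be the effective second moments of the true and generator latents. Their eigenvalue vectors are $\lambda$ and $\widetilde\lambda$, and $\bar\lambda=d^{-1}\tr\La$. For noise variances $\eta_{\rm T},\eta_{\rm G}\ge0$, put
\[
\nu=\frac{\eta_{\rm T}^2+\eta_{\rm G}^2}{2},\qquad
a_{\rm T}=1+\frac{\tau\eta_{\rm T}}2,\qquad
a_{\rm G}=1-\frac{\tau\eta_{\rm G}}2,\qquad
\rho=\frac{\widetilde\tau}{\tau}.
\]
We assume $0<\rho\le1$ throughout. The overlaps are $\bP=\mathbf U^\top\mathbf V$, $\bQ=\mathbf U^\top\mathbf W$, $\bR=\mathbf V^\top\mathbf W$, and $\bS=\mathbf V^\top\mathbf V$. Stack $\bQ$ above $\bR$ to form $\bY\in\mathbb R^{2d\times d}$, and let $\bL=-\diag(\bR\bR^\top\Lt)$. The ODE of \citet{source} is
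\begin{equation}\label{eq:ode}
\begin{aligned}
\dot\bP&=\widetilde\tau(\bQ\bR^\top\Lt+\bP\bL),\qquad
\dot\bS=\widetilde\tau(\bR\bR^\top\Lt+\Lt\bR\bR^\top+\bS\bL+\bL\bS),\\
\dot\bY&=\bJ\bY+\widetilde\tau\begin{pmatrix}\mathbf 0\\ \bL\bR\end{pmatrix}
+\tau\bY\bigl(a_{\rm G}\bR^\top\Lt\bR-a_{\rm T}\bQ^\top\La\bQ\bigr),
\end{aligned}
\end{equation}
where
\begin{equation}\label{eq:K}
\bJ=\tau(\bK-\tau\nu\bI),\qquad
\bK=\bK(\bP,\bS)=\begin{pmatrix}\La&-\bP\Lt\\ \bP^\top\La&(\rho\bI-\bS)\Lt\end{pmatrix}.
\end{equation}
It describes sample-wise gradient descent--ascent on bounded intervals of rescaled time as $n\to\infty$. It preserves feasibility, meaning that the overlaps form a Gram matrix. All our results are statements about \eqref{eq:ode}.

\subsection{Equilibria and the recovery set}

The equilibria with $\bY=\mathbf0$ form the set $\mathcal M$ below. Those with $\operatorname{span}\mathbf V=\operatorname{span}\mathbf U$ form the \emph{recovery set} $\mathcal R$:
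\[
\mathcal M=\{(\bP,\bS):\diag(\bS)=\bI,\ \bS\succeq\bP^\top\bP\},\qquad
\mathcal R=\{(\bP,\bS)\in\mathcal M:\bS=\bP^\top\bP\succ0\}.
\]
The subspace overlap $\operatorname{ov}=d^{-1}\tr(\bP\bS^{\dagger}\bP^\top)$ equals one on $\mathcal R$.

We call a point of $\mathcal M$ \emph{stable} if $\alpha(\bJ)<0$, or equivalently $\alpha(\bK)<\tau\nu$. Near such a point $\bY$ decays exponentially, and $(\bP,\bS)$ moves by $O(\|\bY(0)\|^2)$ in total. A stable point of $\mathcal R$ therefore has a neighborhood of initial states that converge with overlap arbitrarily close to one.

\begin{remark}[Which eigenbasis matters]\label{rem:rot}
For orthogonal $\bO$, the substitution $(\La,\bP)\mapsto(\bO^\top\La\bO,\bO^\top\bP)$ preserves $\mathcal M$ and $\mathcal R$, and changes $\bK$ by a similarity. The existence of a stable point thus depends on $\La$ only through its spectrum. The same is not true of $\Lt$, because rotating the generator latents does not preserve $\diag(\bS)=\bI$.
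\end{remark}

\section{Optimal Stability under Diagonal Generator Moments}

\begin{theorem}[The most stable equilibrium]\label{thm:mean}
Let $\Lt$ be diagonal, and set
\[
\mu=\frac{\tr\La-(1-\rho)\tr\Lt}{2d}.
\]
Then $\alpha(\bK)\ge\mu$ everywhere on $\mathcal M$. Suppose also that
\begin{equation}\label{eq:hyp}
(1-\rho)\widetilde\lambda+2\mu\mathbf 1\prec\lambda,
\qquad
\rho\,\lambda_{\min}\widetilde\lambda_{\min}>\mu^2 .
\end{equation}
Then there is a point of $\mathcal R$ at which all $2d$ eigenvalues of $\bK$ have real part $\mu$. Consequently,
\[
\min_{\mathcal M}\alpha(\bJ)=\min_{\mathcal R}\alpha(\bJ)=\tau(\mu-\tau\nu).
\]
\end{theorem}

\begin{proof}
Since $\Lt$ is diagonal, $\tr(\bS\Lt)=\tr\Lt$ on $\mathcal M$. Hence $\tr\bK=2d\mu$, which gives the lower bound.

By \citet{horn}, every vector majorized by $\lambda$ is the diagonal of a real symmetric matrix with spectrum $\lambda$. Using Remark~\ref{rem:rot}, replace $\La$ by such a matrix $\bA$ with $\diag(\bA)=(1-\rho)\Lt+2\mu\bI$. Put
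\[
\bG=\bA+\rho\Lt-2\mu\bI=(\bA-\mu\bI)\bA^{-1}(\bA-\mu\bI)+(\rho\Lt-\mu^2\bA^{-1}).
\]
The first expression shows that $\diag(\bG)=\Lt$. The second, together with \eqref{eq:hyp}, gives $\bA^{-1/2}\bG\bA^{-1/2}\succ(\bI-\mu\bA^{-1})^2$. Define
\begin{equation}\label{eq:construction}
\bN=\bA^{1/2}\bigl(\bA^{-1/2}\bG\bA^{-1/2}\bigr)^{1/2}\bA^{1/2},
\qquad
\bP=\bA^{-1/2}\bN\Lt^{-1/2}.
\end{equation}
Thus $\bN$ is the geometric mean of $\bA$ and $\bG$, and $\bN\bA^{-1}\bN=\bG$. The matrix $\bS=\bP^\top\bP=\Lt^{-1/2}\bG\Lt^{-1/2}$ is positive definite with unit diagonal, so $(\bP,\bS)\in\mathcal R$. Operator monotonicity of the square root gives
\[
\bN\succ|\bA-\mu\bI|\succeq\pm(\bA-\mu\bI).
\]

Conjugating $\bK-\mu\bI$ by $\bA^{1/2}\oplus\Lt^{1/2}$ yields
\[
\begin{pmatrix}\bA-\mu\bI&-\bN\\ \bN&\mu\bI-\bA\end{pmatrix}
=\begin{pmatrix}\mathbf0&-\bI\\ \bI&\mathbf0\end{pmatrix}
\begin{pmatrix}\bN&\mu\bI-\bA\\ \mu\bI-\bA&\bN\end{pmatrix}.
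\]
The last factor is orthogonally similar to the direct sum of the two matrices $\bN\pm(\bA-\mu\bI)$, so it is positive definite. A skew-symmetric matrix times a positive definite one is similar to a skew-symmetric matrix. Hence $\bK-\mu\bI$ has purely imaginary spectrum.
\end{proof}

\begin{corollary}[The edge is set by the mean eigenvalue]\label{cor:mean}
Let $\Lt$ be diagonal with $\widetilde\lambda\prec\lambda$, and let $\lambda_{\min}\ge\tau\nu/\sqrt\rho$. Then
\[
\mathcal M\text{ contains a stable point}
\iff\mathcal R\text{ contains a stable point}
\iff\bar\lambda<\lambda_+ .
\]
\end{corollary}

\begin{proof}
The traces agree, so $\mu=\rho\bar\lambda/2$, and $\mu<\tau\nu$ is equivalent to $\bar\lambda<\lambda_+$. This condition is necessary by the lower bound. Conversely, $(1-\rho)\widetilde\lambda+\rho\bar\lambda\mathbf1\prec\widetilde\lambda\prec\lambda$. Since $\widetilde\lambda_{\min}\ge\lambda_{\min}$, the inequality $\mu<\tau\nu$ also gives $\mu^2<\rho\lambda_{\min}\widetilde\lambda_{\min}$. Thus \eqref{eq:hyp} holds.
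\end{proof}

The corollary covers diagonal matched, shuffled-spectrum, and matched-trace isotropic generators. It allows the top eigenvalue to approach $\bigl(d-(d-1)\sqrt\rho/2\bigr)\lambda_+$, which is at least $(d+1)\lambda_+/2$.

For example, take $\tau=0.5$, $\widetilde\tau=0.1$, $\nu=1$, and $\La=\Lt=\diag(6,2)$, so that $\lambda_+=5$. At $\mathbf V=\mathbf U$ we have $\alpha(\bJ)=0.05$. Construction \eqref{eq:construction}, with $\bA=\bigl(\begin{smallmatrix}5.6&1.2\\1.2&2.4\end{smallmatrix}\bigr)$, gives two columns with inner product $\sqrt3/5$ and $\alpha(\bJ)=-0.05$.

\begin{remark}[Very weak modes cannot help]
Some lower bound on $\lambda_{\min}$ is needed. Let $\La=\Lt=\diag(\lambda_1,\epsilon,\dots,\epsilon)$ with $\lambda_+<\lambda_1<d\lambda_+$. At $\epsilon=0$, the matrix $\bK$ has rank at most two and trace $\rho\lambda_1$, so $\alpha(\bK)\ge\rho\lambda_1/2>\tau\nu$. Since $\mathcal M$ is compact, it has no stable point for small $\epsilon$, although $\bar\lambda<\lambda_+$.
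\end{remark}

\begin{remark}[An advantage of the isotropic generator]
If $\Lt=\bar\lambda\bI$, then $\bG=\bN=\bA$, and the optimal equilibrium reproduces the true moment exactly: $\bP\Lt\bP^\top=\La$. If instead $\Lt=\La$, exact reproduction forces $\det\bS\ge(\det\bP)^2=1$. Since $\tr\bS=d$, this gives $\bS=\bP^\top\bP=\bI$, and $\bK$ is similar to $\bK(\bI,\bI)$. In the setting of Corollary~\ref{cor:mean} with $\bar\lambda<\lambda_+<\lambda_{\max}$, the isotropic generator can therefore reproduce the true moment stably, while the matched generator cannot.
\end{remark}

\section{Correlation-Induced Stabilization}

When $\Lt$ is not diagonal, $\tr(\bS\Lt)$ varies over $\mathcal M$ and the trace obstruction is lost. Call $\Lt$ \emph{connected} if the graph on $\{1,\dots,d\}$ whose edges are its nonzero off-diagonal entries is connected.

\begin{theorem}[Stable recovery without noise]\label{thm:corr}
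Suppose that $\La$ and $\Lt$ have the same eigenvalues, with at least three distinct values, and that $\Lt$ is connected. For all sufficiently small $\rho$ there is $(\bP,\bS)\in\mathcal R$ with
\[
\|\bS-\bI\|+\|\bP\Lt\bP^\top-\La\|=O(\rho^{2/3}),
\qquad
\alpha(\bK)\le-\tfrac12\rho\lambda_{\min}+O(\rho^{7/6}).
\]
In particular, there is $\rho_0=\rho_0(\Lt)>0$ such that, for $\rho<\rho_0$, this point is stable for every $\tau>0$ and every $\nu\ge0$. It remains stable when $\La$ and $\Lt$ are multiplied by any common positive factor.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:corr}.
\end{proof}

The hypotheses hold for generic matched moments with $d\ge3$. They also hold for the matched boosting family $\mathbf D+\theta\boldsymbol\gamma\boldsymbol\gamma^\top$ of \citet{source} when $d\ge3$, $\theta>0$, the diagonal entries of $\mathbf D$ are positive and distinct, and all $\gamma_i\neq0$.

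For the diagonal moment with the same spectrum, Theorem~\ref{thm:mean} gives $\alpha(\bK)\ge\rho\bar\lambda/2$ on all of $\mathcal M$. Every point of $\mathcal M$ is then unstable at low noise. Thus matched correlations act only through their eigenvalues at $\mathbf V=\mathbf U$, but elsewhere on the manifold they can decide whether stable recovery is possible at all.

\section{Self-Quenching of Oscillations}

We next show that training finds such tilted equilibria by itself when one mode has just crossed the edge. Fix $d\ge2$, the learning rates, noise levels with $\nu>0$, and $\lambda_2,\dots,\lambda_d\in(0,\lambda_+)$. Let
\[
\La=\Lt=\diag\bigl((1+\varepsilon)\lambda_+,\lambda_2,\dots,\lambda_d\bigr).
\]
The overlaps that couple the first mode to the others are
\[
x=(P_{j1},P_{1j},S_{1j})_{j=2}^d\in\mathbb R^{3(d-1)}.
\]

\begin{theorem}[Self-quenching]\label{thm:quench}
There is a linear map $\Pi$ of rank $d-1$ on $\mathbb R^{3(d-1)}$ such that every $\gamma>0$ admits constants $\delta,C>0$ with the following property. Let $0<\varepsilon<\delta$, and start \eqref{eq:ode} at a feasible state whose Euclidean distance from $(\bP,\bS,\bY)=(\bI,\bI,\mathbf0)$ is $\delta_0\in(0,\delta)$.
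\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item If $|\Pi x(0)|\ge\gamma\delta_0$, the solution converges to a point of $\mathcal M$. At all times, $|x|^2+\|\bY\|^2\le C(\varepsilon+\delta_0^2)$.
\item If, in addition, the first rows of $\bQ(0)$ and $\bR(0)$ have joint norm at least $\gamma\delta_0$, the limit satisfies $\alpha(\bJ)\le0$ and $|x|^2\ge\varepsilon/C$. Its overlap satisfies
\[
\operatorname{ov}\longrightarrow1-\frac{\widetilde\tau}{2d\tau}
\qquad\text{as }\varepsilon\to0\text{ and }\delta_0^2/\varepsilon\to0 .
\]
\item If instead $x(0)=0$, $\bY(0)\neq\mathbf0$, and rows $2,\dots,d$ of $\bQ(0)$ and $\bR(0)$ vanish, then $\liminf_{t\to\infty}\|\bY\|^2\ge\varepsilon/C$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:quench}.
\end{proof}

Part (iii) is the persistent oscillation predicted by the mode-wise analysis. Parts (i) and (ii) show that a small coupling in a generic direction ends it. Two signs are responsible. Averaged over a cycle, the oscillation amplifies exactly one combination of $(P_{j1},P_{1j},S_{1j})$ for each $j$. Along that combination, the growth rate of the oscillation decreases. Lemma~\ref{lem:signs} proves both signs for every $\rho\le1$ and every $\lambda_j<\lambda_+$, so the theorem needs no separation of learning rates.

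\section{Discussion and Conclusion}

The solvable interval describes one basis of the true subspace. Over all unit-length bases, the edge for diagonal generator moments is determined by the mean eigenvalue, and for connected moments with a slow generator there is no edge. Near the original edge, the training dynamics make use of this freedom without intervention. These effects rely on normalizing the generator columns without orthogonalizing them, and a restriction to diagonal overlaps hides them.

\medskip\noindent\textbf{Limitations.}
Theorems~\ref{thm:mean} and~\ref{thm:corr} give locally attracting equilibria and do not estimate their basins. The constant $\rho_0$ is not explicit, and the optimum outside \eqref{eq:hyp} remains open. Theorem~\ref{thm:quench} treats one mode slightly above the edge; we do not prove convergence throughout $\bar\lambda<\lambda_+$. The results apply to stochastic training in the limit where $n\to\infty$ before $t\to\infty$.

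\appendix

\section{Proof of Theorem~\ref{thm:corr}}\label{app:corr}

By Remark~\ref{rem:rot}, assume $\La=\Lt=\bA$. Number the eigenvalues $a_j$ of $\bA$ so that $a_1,a_2,a_3$ are distinct, and write $\rho=\epsilon^6$.

\paragraph{Choice of the generated moment.}
Define $f>0$ by $f^3=d(a_1+a_2)(a_2+a_3)(a_3+a_1)$. For $\{j,k,l\}=\{1,2,3\}$, let
\[
T_j=\frac{2f^3a_j^2}{(a_j^2-a_k^2)(a_j^2-a_l^2)},
\]
and let $T_j=0$ for $j>3$. The second divided difference of the square root at $a_1^2,a_2^2,a_3^2$ is $-1/[(a_1+a_2)(a_2+a_3)(a_3+a_1)]$. Therefore $\sum_jT_j/a_j=-2d$.

In an orthonormal eigenbasis of $\bA$, let $\mathbf D$ be diagonal with entries $D_j=2a_j+T_j$. In the same basis, let $F_{jk}=f$ for distinct $j,k\le3$ and $F_{jk}=0$ otherwise. Then
\begin{equation}\label{eq:budget}
\De:=\epsilon^4\mathbf F+\epsilon^6\mathbf D
\qquad\text{satisfies}\qquad\tr(\bA^{-1}\De)=0 .
\end{equation}

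\paragraph{Unit columns.}
For a scalar $c$ and a skew-symmetric $\Om$, consider
\[
\bP=(1+c)(\bA+\De)^{1/2}\exp(\Om)\bA^{-1/2}.
\]
We solve $\diag(\bP^\top\bP)=\bI$ in the original coordinates. At $\De=\Om=\mathbf0$ and $c=0$, the derivative in $(c,\Om)$ is
\[
(c,\Om)\mapsto2c\bI+\diag\bigl(\bA^{-1/2}(\bA\Om-\Om\bA)\bA^{-1/2}\bigr).
\]
A diagonal matrix orthogonal to its range has zero trace and commutes with $\bA$. By connectedness it is scalar, hence zero. The derivative is thus onto, and the implicit function theorem gives a solution with $c,\Om=O(\epsilon^4)$.

Now $\bP=\bI+O(\epsilon^4)$, and $\bS=\bP^\top\bP$ has trace $d$, so $\det\bS=1+O(\epsilon^8)$. We also have $\det\bS=(1+c)^{2d}\det(\bI+\bA^{-1}\De)$, and the last determinant is $1+O(\epsilon^8)$ by \eqref{eq:budget}. Hence $c=O(\epsilon^8)$, and
\begin{equation}\label{eq:cov}
\bP\bA\bP^\top=\bA+\De+O(\epsilon^8).
\end{equation}

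\paragraph{The spectrum.}
In $z\bI-\bK$, subtract $\bP^\top$ times the first block row from the second and take a Schur complement. This gives $\det(z\bI-\bK)=\det(z\bI-\rho\bA)\det\mathbf M(z)$, where
\[
\mathbf M(z)=z\bI+\bP\bA\bP^\top-\bA+\rho\bP\bA^2(z\bI-\rho\bA)^{-1}\bP^\top .
\]
Put $z=\epsilon^3w$. By \eqref{eq:cov}, uniformly on compact subsets of $\{w\ne0\}$,
\begin{equation}\label{eq:pencil}
\epsilon^{-3}\mathbf M=w\bI+w^{-1}\bA^2+\epsilon\mathbf F+\epsilon^3(\mathbf D+w^{-2}\bA^3)+O(\epsilon^4).
\end{equation}
The monic polynomials $\epsilon^{-6d}\det(\epsilon^3w\bI-\bK)$ therefore converge to $\det(w^2\bI+\bA^2)$. Up to complex conjugation, each root is $w=ia+o(1)$ for an eigenvalue $a$ of $\bA$.

Fix such a root, work in the eigenbasis, and set $m_k(w)=w+a_k^2/w$. The entries $m_k(w)$ with $a_k\neq a$ are bounded away from zero. Take the Schur complement of \eqref{eq:pencil} onto $\{j:a_j=a\}$. At most one of the indices $1,2,3$ lies in this set, so the complement is diagonal up to $O(\epsilon^4)$. Because it is singular, some $j$ in the set satisfies
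\[
m_j(w)-\epsilon^2f^2\Bigl(\frac1{m_k(w)}+\frac1{m_l(w)}\Bigr)
+\epsilon^3\Bigl(D_j+\frac{a^3}{w^2}+\frac{2f^3}{m_k(w)m_l(w)}\Bigr)=O(\epsilon^4).
\]
Here $\{j,k,l\}=\{1,2,3\}$ if $j\le3$, and the terms containing $f$ are absent if $j>3$.

It follows that $w=ia+O(\epsilon^2)$ and $m_j(w)=2(w-ia)+O(\epsilon^4)$. In the other terms, replacing $w$ by $ia$ costs $O(\epsilon^4)$. Since $m_k(ia)=i(a^2-a_k^2)/a$, the $\epsilon^2$ term is then purely imaginary. Taking real parts,
\[
2\re w=\epsilon^3(a-D_j+T_j)+O(\epsilon^4)=-\epsilon^3a+O(\epsilon^4).
\]
Thus $\re z=-\rho a/2+O(\rho^{7/6})$, as claimed. The last assertions follow because $\bK$ is linear in $(\La,\Lt)$ and, at fixed $\rho$, does not involve $\tau$ or $\nu$.\qed

\section{Proof of Theorem~\ref{thm:quench}}\label{app:quench}

Divide the moments by $\tau\nu$, and let a prime denote differentiation in the time $\tau^2\nu t$. In these units the linear part of $\bY'$ is $(\bK-\bI)\bY$. The explicit prefactors $\widetilde\tau$ and $\tau$ in \eqref{eq:ode} become $\rho$ and $1$, while $a_{\rm G}\le a_{\rm T}$ are unchanged. Put
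\[
a=2/\rho,\qquad e=1/a\in(0,\tfrac12],\qquad p_*=\sqrt{1-e}.
\]
The moments are now $a(1+\varepsilon)$ and $a\theta_j$, where $\theta_j=\lambda_j/\lambda_+\in(0,1)$. Below, $c$ and $C$ are positive constants whose values may change.

\subsection{Coordinates and averaging}

Write $(\bP,\bS)$ as $(p,x,h)$, where $p=P_{11}$ and $h$ is the deviation of the lower $(d-1)\times(d-1)$ blocks from $(\bI,\bI)$. We work with small $\bY$ near the segment
\[
\Gamma=\{p_*\le p\le1,\ x=0,\ h=0,\ \varepsilon=0\}.
\]
At $x=0$, the matrix $\bK-\bI$ splits into a first-mode block of trace $2\varepsilon$ and a lower block independent of $p$ and $\varepsilon$. At $h=0$ the lower block is a direct sum of $2\times2$ matrices with trace $2\theta_j-2<0$ and determinant $1-2\theta_j+2a\theta_j^2>0$, so it is Hurwitz. On $\Gamma$ the first-mode block is
\[
\begin{pmatrix}a-1&-pa\\pa&1-a\end{pmatrix}.
\]
Its eigenvalues are $\pm i\omega$, with $\omega^2=p^2a^2-(a-1)^2\ge a-1$. The eigenvector for $i\omega$ is $(\exp(i\psi),1)$, where $\cos\psi=p_*^2/p$. We regard $\psi$ as a function of $p$.

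Near $\Gamma$, therefore, $\bK-\bI$ has a smooth simple pair $\beta\pm i\omega$, and its other eigenvalues have real part below $-c$. Normalize the eigenvector $\phi$ of $\beta+i\omega$ so that its first $\bR$-coordinate is one. Write
\[
\bY=\re(\phi\zeta)+\mathbf T\xi,\qquad
\zeta\in\mathbb C^{1\times d},\quad\xi\in\mathbb R^{(2d-2)\times d},
\]
where $\mathbf T$ is the complementary spectral projection restricted to the lower coordinates. The equations for $\zeta$ and $\xi$ have decoupled linear parts and homogeneous cubic remainders. The equation for $(p,x,h)$ is homogeneous quadratic in $(\zeta,\bar\zeta,\xi)$. All coefficients are smooth in $(p,x,h,\varepsilon)$.

Changing the signs of latent coordinates $2,\dots,d$ is a symmetry of the ODE. It maps $(x,\xi)$ to $(-x,-\xi)$ and fixes $p,h,\zeta$. Hence $\beta$ is even in $x$, and the cubic part of $\xi'$ is $O(|\bY|^2(|\xi|+|x||\bY|))$. Also, the lower rows of $\bY$ are $O(|\xi|+|x||\zeta|)$. Using a Euclidean norm on $\xi$ adapted to the lower block, we obtain
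\begin{equation}\label{eq:basic}
\begin{aligned}
\beta&=\varepsilon+O(|x|^2),&
(|\xi|^2)'&\le-c|\xi|^2+C|x|^2|\zeta|^6,\\
|x'|&\le C|\bY|(|\xi|+|x||\bY|),\qquad&
|h'|&\le C(|\xi|^2+|x|^2|\zeta|^2).
\end{aligned}
\end{equation}

Consider differentiation along the linear flow with $(p,x,h)$ frozen. It preserves the polynomials of degrees $(k,l,m)$ in $(\zeta,\bar\zeta,\xi)$. Its eigenvalues there are $(k+l)\beta+i(k-l)\omega$ plus a sum of $m$ stable eigenvalues. For total degree at most four, it has a smooth inverse near $\Gamma$ unless $k=l$ and $m=0$. All other terms can thus be removed by subtracting polynomial correctors, which inherit the sign symmetry. The terms that remain are the averages over the phase of $\zeta$ at $\xi=0$.

Apply this to $p$, $x$, and $\sin^2\psi\,|\zeta|^2$. The phase average of $\bY\bY^\top$ at $\xi=0$ is $\frac12|\zeta|^2\re(\phi\phi^*)$. We get functions
\[
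\hat p=p+O(|\bY|^2),\quad
\hat x=x+O\bigl(|\bY|(|\xi|+|x||\bY|)\bigr),\quad
E=\sin^2\psi\,|\zeta|^2+|\xi|^2+O(|\bY|^4)
\]
that satisfy
\begin{align}
\hat p'&=|\zeta|^2\bigl(p_*^2/p-p+O(|x|+|h|+\varepsilon)\bigr)+O(|\bY|^4),\label{eq:p}\\
\hat x'&=|\zeta|^2\bigl(\mathcal L(p)+O(|x|+|h|+\varepsilon)\bigr)x+O\bigl(|\bY|^3(|\xi|+|x||\bY|)\bigr),\label{eq:x}\\
E'&\le2\beta\sin^2\psi\,|\zeta|^2+\mathcal N(\zeta)-c|\xi|^2+C|\bY|^6.\label{eq:E}
\end{align}
Here $\mathcal L(p)$ is a smooth matrix function, $\mathcal N$ is a real quartic form with smooth coefficients, and $E$ is comparable to $|\bY|^2$.

\subsection{Signs of the averaged coefficients}

\begin{lemma}\label{lem:signs}
At $(p,x,h,\varepsilon)=(p_*,0,0,0)$, the following hold.
\begin{enumerate}[label=(\alph*),nosep]
\item $\mathcal N(\zeta)\le-e|\zeta|^4$.
\item $\mathcal L(p_*)$ has $d-1$ positive eigenvalues and $2(d-1)$ eigenvalues with negative real part.
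\item The Hessian of $\beta$ in $x$ is negative definite on the unstable subspace of $\mathcal L(p_*)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Here $\cos\psi=p=p_*$ and $\omega^2=a-1$. The critical eigenvalue of $\bK$ is $z=1+i\omega$, and $|z|^2=a$.

\emph{(a)} Set $\xi=0$, and let $Q_1,R_1$ be the first rows of $\bQ,\bR$. Put $X=|Q_1|^2$, $Z=|R_1|^2$, and $M=Q_1\cdot R_1$. Then $\sin^2\psi\,|\zeta|^2=X+Z-2M\cos\psi$, and $(\cos\psi)'=-p'=-2(M-pZ)$. Substituting \eqref{eq:ode} gives
\[
\tfrac12(\sin^2\psi\,|\zeta|^2)'
=a\bigl[a_{\rm G}(M^2+Z^2-2pMZ)-a_{\rm T}(M^2+X^2-2pMX)\bigr]+2(M^2-Z^2).
\]
If $\zeta\zeta^\top=k\exp(i\varphi)$ with $k\ge0$, then
\[
2Z=|\zeta|^2+k\cos\varphi,\quad
2M=p|\zeta|^2+k\cos(\varphi+\psi),\quad
2X=|\zeta|^2+k\cos(\varphi+2\psi).
\]
The expressions multiplying $a_{\rm G}$ and $a_{\rm T}$ are nonnegative and have the same average over $\varphi$. The average of $M^2-Z^2$ is $-e|\zeta|^4/4$. Since $a_{\rm G}\le a_{\rm T}$, part (a) follows.

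\emph{(b)} To first order in $x$, different indices $j\ge2$ decouple. Fix $j$, and write $\theta=\theta_j$, $b=a\theta$, and $(P_{j1},P_{1j},S_{1j})=(u,p_*v,s)$. The first $\bQ$-coordinate of $\phi$ is $q_1=p_*(1+i/\omega)$ at $x=0$. To first order, its two mode-$j$ coordinates $(q,r)$ solve
\begin{equation}\label{eq:response}
(z-b)q+br=-au,\qquad -bq+(z+b-2\theta)r=(\omega^2+i\omega)v-as .
\end{equation}
Averaging the equations for $\bP$ and $\bS$ shows that the $j$th block of $\mathcal L(p_*)$ is
\begin{equation}\label{eq:block}
(u,v,s)\mapsto\bigl(\re q-u,\ \ \theta(\re r+\operatorname{Im}r/\omega),\ \ (1+\theta)\re r-s\bigr).
\end{equation}
Let $m_0=\theta^2+e(1-2\theta)$. For $y\in\mathbb R^3$, substitution shows that \eqref{eq:response} is satisfied by
\begin{equation}\label{eq:param}
\begin{gathered}
r=y_1-\bar zy_3,\qquad q=(e\bar z-\theta)y_2-\bar zy_3,\qquad u=y_3-\theta y_1-m_0y_2,\\
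v=y_1+\theta y_2-2\theta y_3,\qquad
s=(1-\theta)\bigl((1-2e)y_1+\theta y_2\bigr)+(1-2\theta)y_3 .
\end{gathered}
\end{equation}
The map $y\mapsto(u,v,s)$ is invertible. Indeed, the lower block of $\bK-\bI$ is Hurwitz, so $u=v=s=0$ forces $q=r=0$, and hence $y=0$.

In these coordinates, $\ell$ is an eigenvalue of \eqref{eq:block} exactly when the system
\begin{equation}\label{eq:eig}
\ell v=\theta y_1,\qquad(\ell+1)u=(e-\theta)y_2-y_3,\qquad(\ell+1)s=(1+\theta)(y_1-y_3)
\end{equation}
has a nonzero solution. Equivalently, $\ell$ is a root of
\[
F(\ell)=\det\begin{pmatrix}
\ell-\theta&\theta\ell&-2\theta\ell\\
\theta(\ell+1)&m_0(\ell+1)+e-\theta&-\ell-2\\
(1-\theta)(1-2e)(\ell+1)-1-\theta&\theta(1-\theta)(\ell+1)&(1-2\theta)\ell+2-\theta
\end{pmatrix}.
\]
Let $f_3$ and $f_2$ be the coefficients of $\ell^3$ and $\ell^2$, and put $g=2\theta^2-1$. Expanding the determinant,
\begin{align*}
f_3&=e\bigl[(g+2e(1-\theta))^2+4e(1-e)(1-\theta)^2\bigr],\\
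f_2&=2e\bigl[g^2+(1-\theta)\bigl((1-2e)(1+2\theta^2)+2e(1-3\theta+6\theta^2)\bigr)\bigr],\\
F(0)&=-\theta(1-\theta)\bigl[\theta^2+2e(2-\theta)\bigr],\\
F(\theta)&=\theta^2(1+\theta)\bigl[\theta^2+2e(1-2e)\bigl(2(1-\theta^2)^2+\theta g\bigr)
+4e^2\theta\bigl(2(1-\theta)+\theta g\bigr)\bigr].
\end{align*}
Thus $f_3,f_2>0$ and $F(0)<0$. Also $F(\theta)>0$. This is immediate if $g\ge0$. If $g<0$, then $\theta g>-\frac12$, while $2(1-\theta^2)^2$ and $2(1-\theta)$ both exceed $\frac12$.

Hence $F$ has a root $\ell\in(0,\theta)$. The other two roots have sum $-f_2/f_3-\ell<0$ and product $-F(0)/(f_3\ell)>0$, so their real parts are negative.

\emph{(c)} The first-mode block has left eigenvector $(q_1,-1)$, and $q_1^2-1=-2/z$. Pairing this vector with the first-mode rows of the eigenvalue equation gives the second-order shift of $z$. It is a sum over $j$, whose $j$th term is $\frac b2z[(p_*vq_1-s)r+uq]$. Write the real part of this term as $\frac b2\Phi$. Using $zp_*q_1=i\omega$ and \eqref{eq:param},
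\[
\Phi=(1-\theta)uy_2-sy_1+y_3\bigl[(2\theta-1)y_1+(1-\theta)y_2-2\theta y_3\bigr].
\]
Set $k=y_1-y_3$ and $m=(1-\theta)y_2-y_1$. Comparing coefficients in $y$ gives the identity
\[
\Phi=-(1-e)(1-\theta)(y_1^2+\theta^2y_2^2)-e(1-\theta)m^2
-\bigl[\theta m^2+m\bigl((1+2\theta)k-s\bigr)+2\theta k^2\bigr].
\]
On the unstable eigenvector, \eqref{eq:eig} gives $s=(1+\theta)k/(1+\ell)$. Since $0<\ell<\theta$, we have $|(1+2\theta)k-s|\le2\theta|k|$. The last bracket is therefore at least $\theta k^2$. As $(y_1,y_2,k)\ne0$, we conclude that $\Phi<0$. Summing over $j$ proves (c).
\end{proof}

\subsection{Convergence}

Let $\sigma$ be the integral of $|\zeta|^2$ from time zero, and put $\kappa=\varepsilon+\delta_0^2$. The symbol $o(1)$ refers to $\kappa\to0$ at fixed $\gamma$, uniformly in time and in the initial state.

Split $x=x_++x_-$ along the unstable and stable subspaces of $\mathcal L(p_*)$, with Euclidean norms in which they expand and contract strictly. Fix a small $\chi>0$. By Lemma~\ref{lem:signs} and continuity, whenever $|p-p_*|\le2\chi^2$ and $x,h,\varepsilon$ are small,
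\begin{equation}\label{eq:cone}
\mathcal N(\zeta)\le-c|\zeta|^4,
\qquad\text{and}\qquad
\beta\le\varepsilon-c|x_+|^2\ \text{ if }\ |x_-|\le2\chi|x_+| .
\end{equation}

\paragraph{Definition of $\Pi$.}
Consider the limiting system
\begin{equation}\label{eq:limit}
\frac{dp}{d\sigma}=\frac{p_*^2}{p}-p,\quad p(0)=1,\qquad\frac{dx}{d\sigma}=\mathcal L(p)x .
\end{equation}
Here $p^2=p_*^2+e\exp(-2\sigma)$, so $\mathcal L(p)$ converges exponentially to a hyperbolic matrix. By the roughness of exponential dichotomies \citep{coppel}, the decaying solutions form a subspace of codimension $d-1$, and every other solution grows exponentially. For a growing solution, variation of constants in the stable component gives $|x_-|/|x_+|\to0$. Let $\Pi$ be a linear map whose kernel consists of the initial values of the decaying solutions.

For large $\sigma$, the cone $|x_-|<\chi|x_+|/3$ is forward invariant. By compactness, there is $\sigma_0=\sigma_0(\gamma)$ at which $|p-p_*|<\chi^2/3$ and all solutions with $|x(0)|\le1$ and $|\Pi x(0)|\ge\gamma$ lie in this cone.

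\paragraph{First stage: $\sigma\le\sigma_0$.}
While the state is near $\Gamma$, \eqref{eq:basic}, \eqref{eq:E}, and Young's inequality give
\begin{equation}\label{eq:growth}
(|x|^2+|\xi|^2)'\le-c|\xi|^2+C|\zeta|^2|x|^2,
\qquad
E'\le C|\zeta|^2(\varepsilon+|x|^2+E).
\end{equation}
For $\sigma\le\sigma_0$, Gronwall's inequality and the bound on $h'$ yield
\[
|x|+|\xi|+|h|\le C\delta_0,\qquad \int|\xi|^2\le C\delta_0^2,\qquad E\le C\kappa,
\]
with constants depending on $\gamma$. By \eqref{eq:p} and \eqref{eq:x}, the pair $(\hat p,\hat x/\delta_0)$ solves the integral form of \eqref{eq:limit} with total error $O(\sqrt\kappa)$. It thus stays within $o(1)$ of the corresponding solution. In particular, the state remains near $\Gamma$ throughout this stage.

If $\sigma$ never reaches $\sigma_0$, then $\int_0^\infty|\bY|^2<\infty$. Otherwise, when it reaches $\sigma_0$, we have
\[
|\hat p-p_*|<\chi^2/2,\qquad|\hat x_-|<\chi|\hat x_+|/2,\qquad|\xi|<C_1|\hat x_+|
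\]
for some $C_1=C_1(\gamma)\ge1$. The last inequality holds because $|\hat x_+|\ge\delta_0/C$.

\paragraph{Second stage.}
Follow the solution for as long as
\begin{equation}\label{eq:boot}
|\hat p-p_*|<\chi^2,\quad|\hat x_-|<\chi|\hat x_+|,\quad|\xi|<C_1|\hat x_+|,\quad|x|+|h|+|\bY|<\kappa^{1/4}.
\end{equation}
In this region $x=\hat x+o(1)|\hat x|$, and \eqref{eq:x} becomes
\begin{equation}\label{eq:x2}
\hat x'=|\zeta|^2\bigl(\mathcal L(p_*)+O(\chi^2)\bigr)\hat x+o(1)|\bY|^2|\hat x|.
\end{equation}
Put $B=|\hat x_+|^2$. Equations \eqref{eq:E}, \eqref{eq:cone}, and \eqref{eq:x2} give
\begin{equation}\label{eq:EB}
E'\le|\zeta|^2(C\varepsilon-cB-c|\zeta|^2)-c|\xi|^2,
\qquad
c|\zeta|^2-|\xi|^2\le\frac{B'}B\le C|\zeta|^2+|\xi|^2 .
\end{equation}
For a small fixed $c_1>0$, it follows that
\[
(E+c_1B)'\le|\zeta|^2\bigl(C\varepsilon-c(E+c_1B)\bigr).
\]
Hence $E+B\le C\kappa$. Next, \eqref{eq:basic} and \eqref{eq:EB} imply $(|\xi|^2-B)'\le-c(|\xi|^2+B|\zeta|^2)$. Therefore
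\begin{equation}\label{eq:int}
\int(|\xi|^2+B|\zeta|^2)\le C\kappa,
\end{equation}
and $|h|\le C\sqrt\kappa$ by \eqref{eq:basic}. The fourth condition in \eqref{eq:boot} thus cannot fail.

Whenever $|\hat p-p_*|\ge\chi^2/2$, its derivative is at most $|\xi|^2$, by \eqref{eq:p}. Whenever $|\hat x_-|/|\hat x_+|\ge\chi/2$, its derivative is also at most $|\xi|^2$, because in \eqref{eq:x2} the contraction of order $\chi$ dominates the error of order $\chi^2$. By \eqref{eq:int}, neither of the first two conditions can fail. Finally, if $|\xi|=C_1|\hat x_+|$, then $(\log|\xi|^2)'\le-c+o(1)$ while $(\log B)'=o(1)$. The third condition cannot fail either.

So \eqref{eq:boot} holds for all later times. Since $B$ is bounded, integrating the lower bound on $B'/B$ gives $\int|\zeta|^2<\infty$.

\paragraph{Proof of (i).}
In either case, $\int_0^\infty|\bY|^2<\infty$. The derivative of $(\bP,\bS)$ is $O(|\bY|^2)$, so $(\bP,\bS)$ converges. Since $\bY'$ is bounded, $\bY\to\mathbf0$. The bound on $|x|^2+\|\bY\|^2$ was established in both stages.

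\paragraph{Proof of (ii).}
The additional hypothesis gives $|\xi(0)|<C_2|\zeta(0)|$ for some $C_2=C_2(\gamma)\ge1$. While this inequality holds,
\[
(\log|\zeta|)'=\beta+O(|\bY|^2)=o(1).
\]
At equality we would have $(\log|\xi|)'\le-c$, so the inequality persists. Because $\zeta\to0$ and $|\bY|^2$ is integrable, the limit of $\beta$ is nonpositive. Hence $\alpha(\bJ)\le0$ at the limit, and $|x(\infty)|^2\ge c\varepsilon$ by \eqref{eq:basic}.

The first inequality in \eqref{eq:growth} holds at all times, so $|x|^2\le C\delta_0^2\exp(C\sigma)$. Thus $\sigma(\infty)\to\infty$ as $\delta_0^2/\varepsilon\to0$. Equation \eqref{eq:p} reads
\[
\hat p'=|\zeta|^2\bigl(p_*^2/\hat p-\hat p+o(1)\bigr)+o(1)|\xi|^2,
\]
and $\int|\xi|^2\le C\kappa$. It follows that $p(\infty)\to p_*$. Since $x,h=O(\sqrt\kappa)$, the overlap tends to $(p_*^2+d-1)/d=1-\rho/(2d)$.

\paragraph{Proof of (iii).}
By symmetry, $x$ and $\xi$ vanish identically. Then $h$ is constant and $\beta=\varepsilon$. The estimates above for $\hat p$ and $E$, taken with $B=0$, keep the state near $\Gamma$ for all time. Now $(\log|\zeta|)'\ge\varepsilon-C|\zeta|^2$, which gives $\liminf|\zeta|^2\ge\varepsilon/C$.\qed

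\begin{thebibliography}{99}
\bibitem[Bond and Do\u{g}an(2024)]{multi}
A.~Bond and Z.~Do\u{g}an. Exploring the precise dynamics of single-layer GAN models: Leveraging multi-feature discriminators for high-dimensional subspace learning. \emph{NeurIPS}, 2024. arXiv:2411.00498.

\bibitem[Bond and Do\u{g}an(2026)]{source}
A.~Bond and Z.~Do\u{g}an. Solvable high-dimensional GAN dynamics under structured and mismatched second moments. arXiv:2606.27246, 2026.

\bibitem[Coppel(1978)]{coppel}
W.~A. Coppel. \emph{Dichotomies in Stability Theory}. Lecture Notes in Mathematics 629, Springer, 1978.

\bibitem[Crauel et~al.(2007)]{cdi}
H.~Crauel, T.~Damm, and A.~Ilchmann. Stabilization of linear systems by rotation. \emph{J. Differential Equations} 234, 2007.

\bibitem[Damian et~al.(2023)]{damian}
A.~Damian, E.~Nichani, and J.~D. Lee. Self-stabilization: The implicit bias of gradient descent at the edge of stability. \emph{ICLR}, 2023.

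\bibitem[Fiedler et~al.(2000)]{fla}
B.~Fiedler, S.~Liebscher, and J.~C. Alexander. Generic Hopf bifurcation from lines of equilibria without parameters: I. Theory. \emph{J. Differential Equations} 167, 2000.

\bibitem[Freitas and Lancaster(1999)]{fl}
P.~Freitas and P.~Lancaster. On the optimal value of the spectral abscissa for a system of linear oscillators. \emph{SIAM J. Matrix Anal. Appl.} 21, 1999.

\bibitem[Freitas and Zuazua(1996)]{fz}
P.~Freitas and E.~Zuazua. Stability results for the wave equation with indefinite damping. \emph{J. Differential Equations} 132, 1996.

\bibitem[Grimmer et~al.(2020)]{grimmer}
B.~Grimmer, H.~Lu, P.~Worah, and V.~Mirrokni. Limiting behaviors of nonconvex-nonconcave minimax optimization via continuous-time systems. arXiv:2010.10628, 2020.

\bibitem[Horn(1954)]{horn}
A.~Horn. Doubly stochastic matrices and the diagonal of a rotation matrix. \emph{Amer. J. Math.} 76, 1954.

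\bibitem[Kliem and Pommer(2009)]{kp}
W.~Kliem and C.~Pommer. Indefinite damping in mechanical systems and gyroscopic stabilization. \emph{Z. Angew. Math. Phys.} 60, 785--795, 2009.

\bibitem[Massey et~al.(2016)]{mrs}
P.~G. Massey, N.~B. Rios, and D.~Stojanoff. Frame completions with prescribed norms: local minimizers and applications. arXiv:1610.02378, 2016.

\bibitem[Pusz and Woronowicz(1975)]{pw}
W.~Pusz and S.~L. Woronowicz. Functional calculus for sesquilinear forms and the purification map. \emph{Rep. Math. Phys.} 8, 1975.

\bibitem[Wang et~al.(2019)]{solvable}
C.~Wang, H.~Hu, and Y.~M. Lu. A solvable high-dimensional model of GAN. \emph{NeurIPS}, 2019. arXiv:1805.08349.
\end{thebibliography}

\end{document}
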